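# Universal Population Games: Approximating Return Maps by the Choice of Initial Mixed Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents in a large population revise mixed strategies by reinforcement, the density of these strategies obeys the replicator continuity equation of Lahkar and Seymour. We hold the game fixed and ask what behaviour the initial density alone can produce. For every $n\ge4$ we construct an open set of symmetric $n$-action games with two properties. The classical replicator dynamic converges to Nash equilibrium from every interior state. Yet every smooth orientation-preserving embedding of the $(n-2)$-ball in $\mathbb R^{n-2}$ is approximated, with any number of derivatives, by a first return map of the continuity equation. The dimension $n-2$ is maximal. For three actions, we determine exactly which games have a limit cycle for some density, and show that each of them admits arbitrarily many.

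## 1 Introduction

Lahkar and Seymour (2008) study a population whose members share their payoffs and their learning rule, but start from different mixed strategies. In $2\times2$ symmetric coordination games, they find that the mean strategy has the limit predicted by the replicator dynamic. In generic $2\times2$ asymmetric games the limit can differ, although every trajectory is still convergent or periodic. Lahkar and Seymour (2013) show that heterogeneity also affects equilibrium selection in $3\times3$ coordination games.

These results leave room for a general principle: the initial distribution may affect which equilibrium is reached, while the game determines what kinds of behaviour are possible. We show that, in an open set of games, this principle fails as completely as the dimension allows.

With $n$ actions, the evolution of a density reduces to an ODE in dimension $n-1$, whose first return maps act in dimension $n-2$. Call a game *universal* if, as the density varies, these maps approximate every smooth orientation-preserving embedding of the $(n-2)$-ball. Our main result, Corollary 5.5, gives an open set of universal games for every $n\ge4$. In each of them the replicator dynamic converges from all interior states. One example is

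$$U=\begin{pmatrix}0&-1&6&0\\2&0&-3&0\\-1&2&0&0\\14&0&-36&-1\end{pmatrix}.\tag{1}$$

Here every homogeneous, completely mixed population converges to $(3,3,1,3)/10$. Heterogeneous populations playing the same game can have horseshoes, strange attractors, or any finite number of stable cycles.

For three actions, Proposition 4.1 gives an exact alternative. Either no density produces a limit cycle, or there is no bound on their number. The upper left block of (1), a Rock–Paper–Scissors game, is of the second kind.

The replicator dynamic itself has no limit cycles with three actions (Zeeman, 1980; Hofbauer, 1981), and shows numerical chaos with four (Skyrms, 1992). Smale (1976) embedded arbitrary dynamics in competition equations by choosing nonlinear growth rates. The closest results for matrix games are those of Andrade, Frongillo and Piliouras (2021, 2023). They approximate a given flow over a finite horizon, using a game whose size and payoffs depend on the target, and they simulate Turing machines in very large games. Here one game serves for all targets, the dimension is optimal, and the property survives perturbation of the payoffs.

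Our notion of universality is modelled on those of Turaev (2015) and Berger, Florio and Peralta-Salas (2023). The reduced ODE is a form of regularized learning (Mertikopoulos and Sandholm, 2016), and Lemma 3.1 uses the scaling idea behind the mixed logit approximation of McFadden and Train (2000). Lemma 5.2 adapts methods of geometric control (Jurdjevic, 1997; Agrachev and Caponigro, 2009; Li, Lin and Shen, 2023). Those methods require a controller who changes the vector field over time. The main task in this paper is to encode the controller's whole schedule in one initial density.

Section 2 recalls the model and defines universality. Section 3 identifies vector fields that densities can approximate. Sections 4 and 5 treat games with three actions and with more, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Distributional Replicator Dynamics

### 2.1 The continuity equation

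Let $U$ be the payoff matrix of a symmetric game with $n\ge3$ actions and strategy simplex $\Delta$. Equilibria are always symmetric. Put $Z=\{z\in\mathbb R^n:\sum z_i=0\}$, let $\Pi$ be the orthogonal projection onto $Z$, and let $M=\Pi U|_Z$.

The replicator continuity equation for a density $p_t$ with mean $\langle x\rangle_t$ is

$$\partial_tp_t+\nabla\cdot\big[p_t\,(\operatorname{diag}x-xx^T)\,U\langle x\rangle_t\big]=0.\tag{2}$$

For $C\in Z$, define $T_C(x)_i=x_ie^{C_i}/(x\cdot e^C)$. Let $p^C$ be the image of a distribution $p$ under $T_C$, and let $m_p(C)$ be its mean. By Lahkar and Seymour (2008, Sections 6–7) and the identity $T_CT_{C'}=T_{C+C'}$, the solution of (2) starting from $p^{C(0)}$ is $p^{C(t)}$, where

$$\dot C=\Pi U\,m_p(C).\tag{3}$$

This is their *distributional replicator dynamic*.

Let $\mathcal E$ contain one of the two vectors $\pm(e_i-e_j)$ for each pair of actions. A *Laplacian* is an operator $L=\sum_{b\in\mathcal E}\ell_b\,bb^T$. It is *positive* if every weight $\ell_b$ is positive. The operators $bb^T$ are linearly independent, so a dimension count shows that they form a basis of the symmetric operators on $Z$.

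For a density $p$, the derivative $Dm_p(C)$ is the positive Laplacian with weights $\int x_ix_j\,p^C(x)\,dx$. Hence $m_p$ is a diffeomorphism onto its image, and the motion of the observed mean is conjugate to (3).

For $b=\pm(e_i-e_j)$, write

$$\lambda_b=b\cdot Ub=u_{ii}+u_{jj}-u_{ij}-u_{ji}.$$

Since $\operatorname{tr}(ML)=\sum\ell_b\lambda_b$, the divergence of (3) is a combination of the $\lambda_b$ with positive coefficients.

We call $U$ *rescaled stable* if it has a completely mixed equilibrium and $z\cdot UDz$ is negative definite on $Z$ for some positive diagonal matrix $D$. The substitution $\tilde x\propto D^{-1}x$ turns its replicator dynamic into a time change of that for $UD$, which has an interior evolutionarily stable strategy (ESS). The equilibrium of a rescaled stable game is therefore unique and attracts every interior replicator orbit (Hofbauer and Sigmund, 1998, Chapter 7).

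### 2.2 Return maps

Let $d=n-2$, and let $B$ be the closed unit ball of $\mathbb R^d$.

**Definition 2.1.** A map $g:B\to\mathbb R^d$ is a *return map* of a vector field on $Z$ if there are an injective affine map $\iota:\mathbb R^d\to Z$ and a closed ball $B'$, containing $B\cup g(B)$ in its interior, such that:

1. the field is transverse to $\iota(B')$;
2. for each $z\in B$, the orbit of $\iota(z)$ first returns to $\iota(B')$ at $\iota(g(z))$.

The game is *universal* if, for every smooth orientation-preserving embedding $f:B\to\mathbb R^d$, every integer $r\ge1$ and every $\varepsilon>0$, there is a smooth, strictly positive density $p$ for which (3) has a return map $g$ with $\|g-f\|_{C^r}<\varepsilon$.

In terms of (2), the population that starts with density $p^{\iota(z)}$ later has exactly the density $p^{\iota(g(z))}$. By transversality, return maps persist under $C^r$-small changes of the field on a suitable compact set, and vary continuously in $C^r$.

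The dimension $d$ is that of a full cross-section of (3), so it cannot be increased. The next proposition records the other limits on such a statement.

**Proposition 2.2.** *Every return map of (3) is a real analytic, orientation-preserving embedding. In a universal game the $\lambda_b$ take both signs. In particular, such a game has no completely mixed ESS.*

*Proof.* The field (3) is analytic, and its flow preserves orientation and crosses $\iota(B')$ in one direction. This gives the first claim.

At a fixed point of $g$, $\det Dg$ is the exponential of the integral of the divergence along the closed orbit. If all $\lambda_b\le0$, this determinant is at most $1$, so $z\mapsto2z$ cannot be approximated. If all $\lambda_b\ge0$, the same argument excludes $z\mapsto z/2$. Finally, an interior ESS forces all $\lambda_b<0$. ∎

## 3 A Class of Realizable Dynamics

Agents who mix only two actions respond to a single difference of accumulated payoffs. This leads to the fields

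$$X(C)=\sum_{b\in\mathcal E}Mb\,F_b(b\cdot C),\qquad F_b\text{ smooth and nondecreasing}.\tag{4}$$

This class does not depend on the signs chosen in $\mathcal E$.

**Lemma 3.1.** *Suppose $U$ has a completely mixed equilibrium $\bar x$. On any compact set, a field (4) is a $C^r$ limit of fields $C\mapsto\eta^{-1}\Pi U\,m_p(RC)$, where $\eta,R>0$ and $p$ is a smooth, strictly positive density.*

The approximating fields are copies of (3), with space and time rescaled by constants.

*Proof.* Changing $F_b$ outside a large interval, we may assume that $F_b'$ has compact support. For $b=e_i-e_j$, put $j(b)=j$. Place mass $\eta F_b'(\theta)\,d\theta$ on the mixture of $i$ and $j$ with odds $x_i/x_j=e^{-R\theta}$. The map $T_{RC}$ sends this mixture to

$$e_j+b\,s\big(R(b\cdot C-\theta)\big),\qquad s(c)=(1+e^{-c})^{-1}.$$

On the vertices of $\Delta$, place masses equal to the coordinates of

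$$\bar x-\eta\sum_b\Big(e_{j(b)}\int F_b'-F_b(-\infty)\,b\Big).$$

These are positive for small $\eta$, and the resulting measure $\mu$ has total mass one. Integration by parts gives

$$m_\mu(RC)=\bar x+\eta\sum_b b\,(F_b*s_R)(b\cdot C),\qquad s_R(c)=Rs'(Rc).$$

We have $\Pi U\bar x=0$, and $F_b*s_R\to F_b$ in $C^r$ as $R\to\infty$.

Now fix a large $R$ and approximate $\mu$ weakly by smooth positive densities. All $C$-derivatives of $T_C(x)$ are continuous on $Z\times\Delta$, so the corresponding mean maps converge in $C^r$ on compact sets. ∎

## 4 Application: 3 × 3 Symmetric Games

Call a triple of actions $\{i,j,k\}$ *critical* if:

1. its three numbers $\lambda_b$ include a positive one and a negative one;
2. the $2\times2$ matrix $(b\cdot Ub')$, with $b,b'\in\{e_i-e_k,e_j-e_k\}$, has positive determinant.

The sign of this determinant does not depend on the basis chosen for the plane. By a limit cycle we mean an isolated closed orbit.

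**Proposition 4.1.** *Let $n=3$. If $U$ has a completely mixed equilibrium and its actions form a critical triple, then for every $k$ there is a smooth positive density for which (3) has at least $k$ attracting hyperbolic limit cycles. In every other $3\times3$ game, (3) has no limit cycle for any density.*

*Proof.* Suppose first that (3) has a limit cycle. The time average of $m_p$ along it is a completely mixed equilibrium $\bar x$, so $\dot C=M(m_p(C)-\bar x)$.

If $\det M=0$, orbits lie on lines. If $\det M<0$, every rest point is a saddle, and the index theorem excludes closed orbits. Thus $\det M>0$.

If the $\lambda_b$ have one weak sign and are not all zero, Bendixson's criterion excludes closed orbits. If they all vanish, $M$ is skew. In that case

$$\int\log(x\cdot e^C)\,p(x)\,dx-\bar x\cdot C$$

is a first integral whose gradient vanishes only at rest points, so no closed orbit is isolated. The triple is therefore critical.

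Conversely, criticality provides a positive Laplacian $L$ such that $J=ML$ has trace zero and positive determinant. Scale $L$ so that $J^2=-I$, and choose $b$ with $\lambda_b\ne0$. Let $Q$ be an odd polynomial, cut off outside $[-3,3]$. For small $\delta$, the field $JC+\delta Mb\,Q(b\cdot C)$ has the form (4). In the coordinates $\xi_1=b\cdot C$ and $\xi_2=-b\cdot JC$, it reads

$$\dot\xi_1=-\xi_2+\delta\lambda_bQ(\xi_1),\qquad\dot\xi_2=\xi_1-\delta\,(b\cdot JMb)\,Q(\xi_1).$$

One revolution changes the radius $\rho\in[1,2]$ by

$$\delta\lambda_b\int_0^{2\pi}Q(\rho\cos\theta)\cos\theta\,d\theta+O(\delta^2),$$

with the error estimate valid in $C^1$. As in the classical treatment of Liénard's equation (Lins, de Melo and Pugh, 1977), the integral can be any odd polynomial in $\rho$, since $\int_0^{2\pi}\cos^{2j}\theta\,d\theta>0$.

Give it exactly $2k$ zeros in $(1,2)$, all simple. For small $\delta>0$ we obtain $2k$ hyperbolic cycles of alternating stability. They persist under the approximation of Lemma 3.1. ∎

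For the upper left block of (1), the equilibrium is $(3,3,1)/7$. The numbers $\lambda_b$ are $-1,-5,1$, and the determinant in the definition is $49$. The triple is thus critical. With $D=\operatorname{diag}(1,1,1/3)$, the quadratic form in Section 2.1 is $-|z|^2/2$, so this game is also rescaled stable.

## 5 Application: n × n Symmetric Games

### 5.1 A sufficient condition for universality

Let $n\ge4$. Action $n$ will serve as a clock for the others. Write

$$v=\Pi e_n,\qquad Z'=\{z\in Z:z_n=0\},\qquad b_i=e_n-e_i\quad(i<n).$$

The space $Z'$ is the orthogonal complement of $v$ in $Z$, and we identify it with $\mathbb R^d$. Let $\Pi'$ be the orthogonal projection onto $Z'$, and let $M'=\Pi'M|_{Z'}$. Take $\mathcal E=\mathcal E'\cup\{b_1,\dots,b_{n-1}\}$, where $\mathcal E'\subset Z'$.

Consider three conditions.

- **(A)** $M'$ is invertible, and each pair of actions in $\{1,\dots,n-1\}$ belongs to a critical triple within that set.
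- **(B)** $\Pi'M(e_n-\beta)=0$ for some mixed strategy $\beta$ with support $\{1,\dots,n-1\}$.
- **(C)** For some positive Laplacian $L$ and some $\omega>0$, we have $(ML)^2v=-\omega^2v$, and the first $n-1$ coordinates of $w=MLv$ are distinct.

**Proposition 5.1.** *A game that has a completely mixed equilibrium and satisfies (A)–(C) is universal.*

Condition (C) supplies a closed orbit with a point at which the first $n-1$ actions earn equal payoffs. Near that point, the differences between their accumulated payoffs move slowly, while the clock moves at unit speed. Condition (B) lets agents who respond to the clock shift those differences in any direction. We use this to carry the state through a sequence of regions, in each of which a different group of agents is responsive. Condition (A) ensures that the effects of these groups can be composed to approximate any embedding.

Two lemmas make this precise. Call a field on $Z'$ *admissible* if it has the form $\sum_{b\in\mathcal E'}M'b\,\phi_b(b\cdot z)$, where each $\phi_b$ is smooth and nondecreasing with bounded derivative.

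**Lemma 5.2.** *Under (A), every smooth orientation-preserving embedding $B\to Z'$ is a $C^r$ limit of finite compositions of time-one maps of admissible fields.*

Given (C), choose the signs in $\mathcal E'$ so that $b\cdot w>0$, and write $\ell_i$ for the weight of $b_i$ in $L$. Consider the equation

$$\frac{dz}{d\tau}=\sum_{b\in\mathcal E'}M'b\,G_b\big(b\cdot z+\tfrac12\tau^2\,b\cdot w\big)+\sum_{i<n}\Pi'Mb_i\,G_i(\tau).\tag{5}$$

**Lemma 5.3.** *Assume (A)–(C). Let $f:B\to Z'$ be a smooth orientation-preserving embedding, and let $r\ge1$ and $\varepsilon>0$. There are $T>0$ and smooth functions $G_b,G_i$ such that:*

1. *each $G_b$ is bounded, nondecreasing and zero on $[0,\infty)$;*
2. *each $G_i$ has compact support and satisfies $G_i'\ge-\ell_i$;*
3. *along solutions of (5) with $z(-T)\in B$, all the terms $G_b,G_i$ vanish for $|\tau|\ge T$;*
4. *the map $S:z(-T)\mapsto z(T)$ satisfies $\|S-f\|_{C^r(B)}<\varepsilon$.*

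The lemmas and Proposition 5.1 are proved in Appendices A.1–A.3.

### 5.2 A class of examples

Conditions (B) and (C) can be met by adding one action to a smaller game.

**Proposition 5.4.** *Let $U'$ have $n-1\ge3$ actions and exactly one completely mixed equilibrium. Suppose each pair of its actions belongs to a critical triple. Then there is $u\in\mathbb R^{n-1}$ such that*

$$U=\begin{pmatrix}U'&0\\u^T&-1\end{pmatrix}$$

*and all sufficiently close games are universal. If $U'$ is rescaled stable, they can also be taken to be rescaled stable.*

*Proof.* Let $\beta$ be the completely mixed equilibrium of $U'$, with payoff $\pi_0$. Its uniqueness means that $M'$ is invertible, so (A) holds.

Require $u\cdot\beta=\pi_0+1$. Then $(\beta+e_n)/2$ is an equilibrium of $U$, and

$$M(e_n-\beta)=-2v.\tag{6}$$

This gives (B), and also shows that $M$ is invertible.

For (C), choose $b\in\mathcal E'$ with $\lambda_b<0$. This number is a simple eigenvalue of $M'bb^T$. By perturbing and scaling $bb^T$, we obtain a positive Laplacian $L'$ on the first $n-1$ actions and a nonzero $y\in Z'$ with

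$$M'L'y=-y.$$

The map $L'\mapsto L'y$ from symmetric operators to $Z'$ is onto. We may therefore perturb $y$ and $L'$, preserving this equation, so that $y_1,\dots,y_{n-1}$ are distinct. Scale $y$ down until $\alpha=\beta+L'y$ has its first $n-1$ coordinates positive.

Put

$$q=(e_n-\alpha)\cdot U(e_n-\alpha)=-1-u\cdot\alpha+\alpha\cdot U'\alpha.$$

As $\alpha$ and $\beta$ are distinct probability vectors, we can make $q$ arbitrarily large while keeping $u\cdot\beta$ fixed. Let $L_\alpha=\operatorname{diag}\alpha-\alpha\alpha^T$, which is the Laplacian with weights $\alpha_i\alpha_j$. For large $q$,

$$L=\sum_{i<n}\alpha_i\,b_ib_i^T+qL'-L_\alpha$$

is a positive Laplacian.

Now $Lv=e_n-\alpha$. Thus $w=MLv$ satisfies $\Pi'w=y$ and $b_i\cdot w=q+\alpha\cdot y-y_i$. It follows that

$$Lw=\big[q(e_n-\alpha)+L_\alpha y\big]+qL'y-L_\alpha y=q(e_n-\beta).$$

By (6), $(ML)^2v=-2qv$, which proves (C).

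Next perturb $U$. Condition (A) is open. The interior equilibrium and the solution $\beta$ of (B) persist because $M$ and $M'$ are invertible. For (C), keep the weights of the $b_i$ fixed, so that $w$ depends only on $U$. The equation $MLw+\omega^2v=0$ is affine in the remaining weights and $\omega^2$. Its linear part has range $MZ'+\mathbb Rv=Z$, so a positive solution persists. Proposition 5.1 therefore applies throughout a neighbourhood of $U$.

Finally, suppose that $U'D'$ is negative definite on $Z'$, and take $D=\operatorname{diag}(D',\Lambda)$. Then $z\cdot UDz$ is a fixed quadratic form minus $\Lambda z_n^2$. The fixed form is negative definite on $Z'$, so the whole is negative definite on $Z$ for large $\Lambda$. This condition is also open. ∎

In particular, every $3\times3$ game that has a limit cycle for some density becomes universal after one suitable action is added.

**Corollary 5.5.** *For every $n\ge4$ there is a nonempty open set of universal $n\times n$ games in which the replicator dynamic converges, from every interior state, to the unique symmetric Nash equilibrium.*

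*Proof.* Let $U^0$ have size $n-1$, with $u^0_{ii}=-1$ for $i\ge2$, $u^0_{ij}=-3$ for $2\le j<i$, and all other entries zero. Each triple $\{1,i,j\}$ has $\lambda$-values $-1,-1,1$ and determinant $1$, so it is critical.

With $D'=\operatorname{diag}(25^i)$ and $\tilde z_i=5^iz_i$, we have

$$z\cdot U^0D'z=-\sum_{i\ge2}\tilde z_i^2-3\sum_{2\le j<i}5^{\,j-i}\tilde z_i\tilde z_j\le-\tfrac14\sum_{i\ge2}\tilde z_i^2.$$

This is negative definite on $Z'$.

Set $U'=U^0-(U^0\beta)\mathbf 1^T$, where $\beta$ is completely mixed. This leaves the critical triples unchanged and makes $\beta$ an equilibrium. Since $U'\to U^0$ as $\beta\to e_1$, the game $U'$ is rescaled stable for $\beta$ near $e_1$. Apply Proposition 5.4. ∎

### 5.3 The 4 × 4 example

For (1), Section 4 gives (A), and (B) holds with $\beta=(3,3,1,0)/7$. For (C), use the weights

$$\ell_{14}=\ell_{34}=1,\qquad\ell_{24}=2,\qquad\ell_{12}=\ell_{23}=\tfrac19,\qquad\ell_{13}=\tfrac{94}9.$$

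Then $w=\Pi(-4,1,-3,18)$, $Lw=11(-3,-3,-1,7)$ and $MLw=-110v$. The strategy $(3,3,1,3)/10$ is an equilibrium, so the game is universal. It is rescaled stable by the last paragraph of the proof of Proposition 5.4.

Compact hyperbolic sets persist, up to topological conjugacy, under $C^1$ perturbation (Katok and Hasselblatt, 1995, Section 18.2). Taking $f$ to have many sinks, a horseshoe or a Plykin attractor therefore gives the behaviour announced in the introduction. It lasts for all time, and it persists for every distribution weakly close to $p$, including distributions with finitely many types.

## 6 Discussion and Conclusion

Global convergence of the replicator dynamic does not by itself bound the complexity of a heterogeneous population. With three actions, it does not bound the number of stable cycles. With four or more, it is compatible with a dense set of return maps in the largest available dimension. Proposition 2.2 shows that approximation cannot be replaced by equality, and that rescaled stability cannot be replaced by an interior ESS.

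The results have two limitations. For $n\ge4$, conditions (A)–(C) are sufficient for universality, but we have not characterized the universal games. Also, our densities are concentrated near the boundary of the simplex, and the prescribed dynamics may occupy a very small range of mean strategies. It remains open how much complexity is possible under a fixed bound on the density, or at a fixed resolution of observation.

## A Appendix

### A.1 Proof of Lemma 5.2

Let $\mathcal S$ be the closure of the set of compositions in the lemma, under convergence of all derivatives on compact sets. It is a semigroup. Let $\mathcal W$ consist of the smooth, globally Lipschitz fields whose forward flows lie in $\mathcal S$. By the Lie–Trotter product formula, $\mathcal W$ is a convex cone. It contains the admissible fields.

*Step 1: linear maps.* Take a critical triple among the first $n-1$ actions, and let $E$ be the plane spanned by its difference vectors. Choose a Laplacian $L_0$ with positive weights on its three pairs, zero weights elsewhere, and $\sum\ell_b\lambda_b=0$.

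The compression of $M'L_0$ to $E$ has zero trace and positive determinant. Thus $M'L_0$, which vanishes on $E^\perp$, has rank two and two nonzero imaginary eigenvalues. Its flow is periodic, so $-M'L_0\in\mathcal W$. Adding back the terms of two pairs gives $-M'bb^T\in\mathcal W$ for the third. By (A), $\mathcal W$ therefore contains $M'\Sigma$ for every symmetric operator $\Sigma$ on $Z'$.

The set $\{A\in GL(Z'):A,A^{-1}\in\mathcal S\}$ is a closed subgroup of $GL(Z')$. Its Lie algebra contains all these $M'\Sigma$. Hence, for all $\xi,\zeta\in Z'$, it contains

$$[M'\xi\xi^T,M'\zeta\zeta^T]+(\zeta\cdot M'\xi)\,M'(\xi\zeta^T+\zeta\xi^T)=(\xi\cdot M'\zeta+\zeta\cdot M'\xi)\,M'\xi\zeta^T.$$

Some $\lambda_b$ with $b\in\mathcal E'$ is nonzero, so the scalar on the right is nonzero for a dense set of pairs $(\xi,\zeta)$. As $M'$ is invertible, the Lie algebra consists of all linear operators. Thus $\mathcal S$ contains every linear map of positive determinant. It follows that $\mathcal W$ contains all linear fields and is invariant under conjugation by these maps.

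*Step 2: polynomial fields.* Fix $b\in\mathcal E'$ with $\lambda_b\ne0$. For any smooth $\phi$ with bounded derivative, $M'b\,\phi(b\cdot z)$ is the sum of an admissible field and a linear one. It therefore lies in $\mathcal W$.

If $\xi\cdot\zeta=\lambda_b$, choose an invertible $A$ with $AM'b=\xi$ and $A(b^\perp)=\zeta^\perp$. Since $d\ge2$, we can arrange that $\det A>0$. Conjugation by $A$ shows that $\xi\,\phi(\zeta\cdot z)\in\mathcal W$. Multiplying $\phi$ by constants and taking sums removes the restriction on $\xi\cdot\zeta$.

Polynomials are spanned by powers of linear forms. Every polynomial field therefore agrees, on any given ball, with a member of $\mathcal W$.

*Step 3: embeddings.* The maps $z\mapsto(f(tz)-f(0))/t+tf(0)$ join $Df(0)$ to $f$ through embeddings of $B$. Since $\det Df(0)>0$, $f$ is isotopic to the inclusion. By the isotopy extension theorem, it is the restriction of the time-one map of a smooth, compactly supported, time-dependent field.

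Approximate that field in $C^{r+1}$ on a large ball, uniformly in time, by fields that are polynomial in space and piecewise constant in time. The time-one maps converge to $f$ in $C^r(B)$. By Step 2, they agree on $B$ with members of $\mathcal S$. ∎

### A.2 Proof of Lemma 5.3

*Step 1: the forcing term is arbitrary.* Put $a_i=\Pi'Mb_i$. These vectors span $Z'$, because $a_i-a_j=M'(e_j-e_i)$. By (B), $\sum\beta_ia_i=0$.

Given a smooth, compactly supported $a:\mathbb R\to Z'$, write $a=\sum a_iG_i^0$ with smooth coefficients supported in a bounded interval $I$. Choose a smooth, compactly supported $\chi$ whose derivative is very large on $I$ and is everywhere at least $-\min_i\ell_i/\beta_i$. Such a function exists because it can descend slowly outside $I$. Then $G_i=G_i^0+\beta_i\chi$ satisfies property 2, and $\sum a_iG_i=a$.

*Step 2: storing a sequence of fields.* By Lemma 5.2, we may assume that $f$ is obtained by following admissible fields

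$$V_k(z)=\sum_bM'b\,\phi_{k,b}(b\cdot z),\qquad k=1,\dots,N,$$

for one unit of time each. Choose $\rho$ so that $|b\cdot z|<\rho$ for all $b\in\mathcal E'$ along all the resulting paths from $B$.

For large $\Lambda$ and each $b$, the intervals

$$I_{k,b}=[-\rho,\rho]-k\Lambda\,b\cdot w,\qquad k=0,\dots,N,$$

are disjoint and move to the left as $k$ increases. Set $G_b=0$ on $[-\rho,\infty)$, and

$$G_b(c)=\phi_{k,b}(c+k\Lambda\,b\cdot w)-kK\qquad(c\in I_{k,b},\ k\ge1).$$

For large $K$, the values on each interval lie strictly below those on the interval to its right. We can then extend $G_b$ to a smooth nondecreasing function with compactly supported derivative. This gives property 1.

*Step 3: visiting the fields in order.* Let $V(z)=\sum_bM'b\,G_b(b\cdot z)$ and $w'=\Pi'w$. For smooth, compactly supported $h,h_0:\mathbb R\to Z'$, use Step 1 with $a=h'+h_0$. In the variable $\tilde z=z-h(\tau)$, equation (5) becomes

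$$\frac{d\tilde z}{d\tau}=V\big(\tilde z+h(\tau)+\tfrac12\tau^2w'\big)+h_0(\tau).\tag{7}$$

This equation also makes sense for discontinuous $h$ and $h_0$. Let both vanish outside $[0,N)$, and on $[k-1,k)$ put

$$h=-\big(k\Lambda+\tfrac12\tau^2\big)w',\qquad h_0=kK\sum_bM'b.$$

On this interval, the right side of (7) equals $V_k(\tilde z)$ wherever all $|b\cdot\tilde z|<\rho$. Outside $[0,N)$ it vanishes on that region, since $b\cdot w>0$. The transition map from time $-1$ to time $N+1$ is therefore exactly $f$ on $B$.

Now mollify $h$ and $h_0$, keeping their supports inside $(-1,N+1)$. All derivatives of $V$ are bounded. Hence the right sides of (7) converge in $L^1$ in time, uniformly in space, together with their spatial derivatives. By Gronwall's inequality, the transition maps converge to $f$ in $C^r(B)$.

For a fine enough mollification, the final values still satisfy $|b\cdot z|<\rho$. Outside $(-1,N+1)$, the solution $z=\tilde z$ is then constant and all the $G_b$ terms vanish. Take $T>N+1$ so that $[-T,T]$ contains the supports of the $G_i$. Properties 3 and 4 follow. ∎

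### A.3 Proof of Proposition 5.1

*Step 1: a closed orbit.* Scale $L$ so that $\omega=1$, and put $J=ML$. Then $Jv=w$ and $Jw=-v$, so the linear field $JC$ has the closed orbit

$$\gamma(t)=v\sin t-w\cos t.$$

For $b\in\mathcal E'$, the function $b\cdot\gamma(t)=-(b\cdot w)\cos t$ has its minimum $c_b$ at $t=0$ and its maximum at $t=\pi$.

The sinusoid $b_i\cdot\gamma(t)$ has slope $1$ at $t=0$. It takes the value $c_i=b_i\cdot\gamma(0)$ at exactly one time $t_i\in(0,2\pi)$, where its slope is $-1$. Fix $t_0\in(0,\pi/2)$ such that all $t_i<2\pi-t_0$.

Since $e^{2\pi J}v=v$, the operator $P=\Pi'e^{2\pi J}|_{Z'}$ satisfies

$$\Pi'e^{2\pi J}=P\,\Pi',\qquad\det P=e^{2\pi\operatorname{tr}J}>0.$$

Given the target $f$, apply Lemma 5.3 to $P^{-1}f$. We obtain functions $G_b,G_i$ and a map $S$ with $PS$ as close to $f$ in $C^r$ as we wish.

*Step 2: the perturbed field.* For $b\in\mathcal E'$, let $H_b$ be a smooth function with compact support in $(0,\infty)$, to be chosen in Step 4. For $\delta>0$, define

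$$F_b(c)=\ell_bc+\delta\,G_b\Big(\frac{c-c_b}{\delta^2}\Big)+\delta^2H_b(c),\qquad F_{b_i}(c)=\ell_ic+\delta\,G_i\Big(\frac{c-c_i}{\delta}\Big).$$

These functions are nondecreasing for small $\delta$, so they define a field $X_\delta$ of the form (4). For all small $\delta$, this field equals $JC$ on a fixed neighbourhood of $\gamma(-t_0)$.

Take the section

$$\iota_\delta(z)=\gamma(-t_0)+\delta^2e^{-t_0J}z,\qquad z\in Z'.$$

It is transverse to $\dot\gamma(-t_0)=e^{-t_0J}v$.

*Step 3: the limit as $\delta\to0$.* Substitute $C=\gamma(t)+\delta^2Y$ for $-t_0\le t\le2\pi-t_0$. This gives the exact equation

$$\begin{aligned}\dot Y={}&JY+\sum_{b\in\mathcal E'}Mb\,H_b\big(b\cdot\gamma(t)+\delta^2b\cdot Y\big)\\&+\frac1\delta\sum_{b\in\mathcal E'}Mb\,G_b\Big(b\cdot Y+\frac{1-\cos t}{\delta^2}\,b\cdot w\Big)\\&+\frac1\delta\sum_{i<n}Mb_i\,G_i\Big(\frac{b_i\cdot\gamma(t)-c_i}{\delta}+\delta\,b_i\cdot Y\Big).\end{aligned}\tag{8}$$

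For $Y$ in any fixed ball, the last two lines vanish outside windows of length $O(\delta)$ about $0$ and the $t_i$. There are three regimes.

- Between windows, the limiting equation is $\dot Y=JY+\sum_bMb\,H_b(b\cdot\gamma(t))$. The forcing is zero for $t\le0$. The initial value $e^{-t_0J}z$ therefore reaches the first window at $z$.

- In the window about $0$, put $t=\delta\tau$. The limiting equation is
$$\frac{dY}{d\tau}=\sum_bMb\,G_b\big(b\cdot Y+\tfrac12\tau^2\,b\cdot w\big)+\sum_iMb_i\,G_i(\tau).$$
Its right side depends only on $\tau$ and $\Pi'Y$, and its projection onto $Z'$ is (5). For $z\in B$, it sends $z$ to $S(z)$ plus a multiple of $v$. By Lemma 5.3, these solutions are constant for $|\tau|\ge T$.

- In the window about $t_i$, put $t=t_i+\delta\tau$. The limiting equation is $dY/d\tau=Mb_i\,G_i(-\tau)$, which translates $Y$ by $Mb_i\int G_i$. If several $t_i$ coincide, their translations add.

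The concatenated limiting paths from $z\in B$ lie in a bounded set, and this set does not change when the windows are widened in $\tau$. Choose a ball containing it in its interior, and then choose the windows for that ball.

On each of the finitely many pieces, the right side converges uniformly on the ball, together with all its $Y$-derivatives, in the time variable indicated. Continuous dependence shows that the solutions of (8) stay in the ball, and that their endpoint maps converge in $C^r(B)$.

It remains to project the endpoint onto the section along the flow. Near $\gamma(-t_0)$ this projection is a smooth map independent of $\delta$. In the coordinates $Y$ and $z$, it converges, with all derivatives, to $Y\mapsto\Pi'e^{t_0J}Y$. The map from the section to itself therefore converges in $C^r(B)$ to $z\mapsto P(S(z)+\kappa)$, where

$$\kappa=\sum_i\Pi'e^{-t_iJ}Mb_i\int G_i+\sum_{b\in\mathcal E'}\int_0^{2\pi}\Pi'e^{-tJ}Mb\;H_b(b\cdot\gamma(t))\,dt.\tag{9}$$

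Fix a ball $B'$ containing $B$ and the limiting image in its interior. The orbits remain within $O(\delta^2)$ of the simple closed curve $\gamma$. They can meet $\iota_\delta(B')$ only near the two ends of the time interval, and transversality allows only one crossing at each end. The map just described is thus the first return map.

*Step 4: removing the translation.* As the $H_b$ vary, the second sum in (9) ranges over a linear subspace of $Z'$. Concentrate one $H_b\ge0$ near the maximum of $b\cdot\gamma$, normalized so that $\int_0^{2\pi}H_b(b\cdot\gamma(t))\,dt=1$. Since the subspace is closed, it contains $\Pi'e^{-\pi J}Mb$.

Because $e^{-\pi J}v=-v$, this vector is the image of $M'b$ under the automorphism of $Z'\cong Z/\mathbb Rv$ induced by $e^{-\pi J}$. The vectors $M'b$ span $Z'$, so the subspace is all of $Z'$. We may therefore choose the $H_b$, independently of $\delta$, so that $\kappa=0$.

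For small $\delta$, the return map of $X_\delta$ is now as close to $f$ as required. Fix such a $\delta$. Lemma 3.1 and the persistence of return maps provide the desired density. ∎
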